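\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}\ }
\newcommand{\done}{\hfill$\bullet$\medskip}

\title{Near-optimality of Brownian control bands for L\'evy cash flows with a finite fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study impulse control of a L\'evy process with a finite fourth moment, under fixed plus proportional transaction costs and a convex, coercive opportunity cost whose second derivative is at most $M$. We form a Brownian model from the first three cumulants and apply its optimal control band to the original process. Compared with the best of all policies, this band loses at most an absolute constant times $M\kappa_4/\sigma^2$ per unit time, where $\sigma^2$ is the variance and $\kappa_4$ the fourth cumulant. The bound does not depend on the transaction costs, the drift or the discount rate. It holds for the average cost from every initial level, and for the discounted cost from every level between the two return points. For the average cost without drift, the best constant lies between $1/3$ and $5/2$.
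\end{abstract}

\section{Introduction}

In the cash management problem a manager pays for holding too much or too little cash, and pays a fixed plus proportional charge for each deposit or withdrawal. For a Brownian cash flow the problem is solved. A control band is optimal, and its four levels come from an ordinary differential equation. Actual cash flows have jumps, and then the equation is nonlocal. Lakner and Reed \cite{LR} give conditions under which a band is optimal for a L\'evy process. Already for exponential jumps in one direction, these lead to seven nonlinear equations whose solvability they have to assume. It is therefore natural to ask which policy one should use for a general L\'evy cash flow, and how much is lost by keeping the Brownian one.

Our main result, Theorem \ref{main}, bounds this loss uniformly in the transaction costs. Let the cash flow have variance $\sigma^2>0$ and fourth cumulant $\kappa_4<\infty$ per unit time. Let the opportunity cost $\phi$ be coercive, with $0\le\phi''\le M$. Take the optimal band of the Brownian motion with the same mean and variance, after an explicit correction for skewness. Then, for an absolute constant $K$,
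\[
\text{cost per unit time of this band}\ \le\ \text{optimal cost per unit time}+K\,\frac{M\kappa_4}{\sigma^2}.
\]
This holds under the average cost criterion, and under the discounted criterion if the initial level lies between the two return points of the band. The optimum is over all policies, and nothing is assumed about the shape of the L\'evy measure. The ratio $\kappa_4/\sigma^2$ is a mean squared jump size, so the loss is of second order in the jumps. Our general value of $K$ is crude. For the average cost without drift we obtain $5/2$, and show that nothing below $1/3$ is possible. Section \ref{Sec:Ex} gives a small explicit bound for the example of \cite{LR}.

The main difficulty lies at the edges of the band. The second derivative of the Brownian value function jumps there, by an amount that can be arbitrarily large when the fixed costs are large. Expanding the generator therefore gives no uniform estimate. We show that the controlled process spends correspondingly little time near the edges. The test function that proves this is built from the second derivative itself.

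Control bands go back to Miller and Orr \cite{MO}. Their optimality for Brownian motion is due to Constantinides and Richard \cite{CR}, to Harrison, Sellke and Taylor \cite{HST}, and, for general convex costs, to Dai and Yao \cite{DY}. Bands for processes with jumps are evaluated by Bar-Ilan, Perry and Stadje \cite{BPS} and by Yamazaki \cite{Ya}. Neave \cite{Ne} showed that under periodic review they need not be optimal. The closest error bounds that we know concern other control problems, and rest, as ours does, on comparing two generators. Huang and Gurvich \cite{HG} obtain bounds for a single-server queue that are uniform over traffic regimes. Braverman, Gurvich and Huang \cite{BGH} bound optimality gaps through derivatives of an approximating value function. Abeille, Bouchard and Croissant \cite{ABC} consider ergodic control with a compact action set and jumps of size $n^{-1/2}$ at rate $n$. They show that the diffusion control loses $O(n^{-p/2})$ for each $p<1$, and improve this under further smoothness. In that scaling our bound is $O(1/n)$, although our value function is not $C^2$. We know of no earlier additive bound for Brownian bands that is uniform in the transaction costs.

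We borrow three ideas. Correcting a diffusion approximation by the third moment is familiar from Siegmund \cite{Si}. The measure $k_0$ in the Appendix is a L\'evy version of the zero bias transformation of Goldstein and Reinert \cite{GR}. Lemma \ref{smooth} is a quantitative form of the fact that a signed measure of positive mass can be made positive by convolution; see Ruzsa and Sz\'ekely \cite{RS} and Pomatto, Strack and Tamuz \cite{PST}.

\section{The Model}

The uncontrolled cash level $Y$ is a L\'evy process with respect to a given filtration. It starts at $x$ and has a finite fourth moment. We write its generator as
\[
\cA f(y)=\mu f'(y)+\tfrac12\sigma_0^2f''(y)+\int\big[f(y+r)-f(y)-rf'(y)\big]\nu(dr),
\]
so that $\mu$ is the mean per unit time. The next three cumulants are
\[
\sigma^2=\sigma_0^2+\int r^2\nu(dr),\qquad \kappa_3=\int r^3\nu(dr),\qquad \kappa_4=\int r^4\nu(dr).
\]
We assume $\sigma^2>0$ and allow $\sigma_0=0$.

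A policy $(T,\Xi)$ consists of stopping times $\tau_n\uparrow\infty$, strictly increasing while finite, and amounts $\xi_n$ known at time $\tau_n$. The controlled level is $X_t=Y_t+\sum_{\tau_n\le t}\xi_n$. A transaction $\xi$ costs
\[
g(\xi)=(C+c\xi)1_{\{\xi>0\}}+(D-d\xi)1_{\{\xi<0\}},\qquad C,D>0,\quad c,d\ge0.
\]
Unless stated otherwise, the opportunity cost satisfies
\begin{equation}\label{phi}
\phi\in C^2(\R),\qquad \phi\ge0,\qquad 0\le\phi''\le M,\qquad \lim_{|y|\to\infty}\phi(y)=\infty .
\end{equation}
We measure costs per unit time. For a discount rate $\lambda>0$ let
\[
J(x,T,\Xi)=\lambda E_x\Big[\int_0^\infty e^{-\lambda t}\phi(X_t)dt+\sum_ne^{-\lambda\tau_n}g(\xi_n)\Big],
\]
which is $\lambda$ times the cost in \cite{LR}. The value $\lambda=0$ stands for the average cost,
\[
J(x,T,\Xi)=\limsup_{t\to\infty}\frac1tE_x\Big[\int_0^t\phi(X_r)dr+\sum_{\tau_n\le t}g(\xi_n)\Big].
\]
Let $J^*(x)$ be the infimum over all policies.

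For $a<\alpha\le\beta<b$, the control band $(a,\alpha,\beta,b)$ moves the cash to $\alpha$ whenever it is at or below $a$, and to $\beta$ whenever it is at or above $b$. Bands are admissible in the narrower sense of \cite{LR}, so our bounds hold for that class of policies too.

\section{Main Results}

A \emph{Brownian model} is a triple $(\mu_B,s^2,m)$ with $s>0$. It stands for the problem with drift $\mu_B$, variance $s^2$, no jumps, and opportunity cost $\phi_m(y)=\phi(y-m)$. Put
\[
Lf=\tfrac12s^2f''+\mu_Bf'-\lambda f .
\]

\begin{definition}\rm
A band $(a,\alpha,\beta,b)$ is a \emph{Brownian band} for the model if there are $V\in C^1(\R)\cap C^2(a,b)$ and a constant $\rho$, with $\rho=0$ when $\lambda>0$, such that
\begin{gather}
LV+\phi_m=\rho\quad\text{on }(a,b),\label{ode}\\
V'=-c\ \text{ on }(-\infty,a]\cup\{\alpha\},\qquad V'=d\ \text{ on }\{\beta\}\cup[b,\infty),\label{paste}\\
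V(a)=V(\alpha)+C+c(\alpha-a),\qquad V(b)=V(\beta)+D+d(b-\beta).\label{match}
\end{gather}
\end{definition}

These are the classical smooth pasting equations. By Dai and Yao \cite{DY}, under (\ref{phi}) they have a solution whenever $c,d>0$, the minimizer of $\phi$ is unique, $\phi'(-\infty)<-\lambda c$ and $\phi'(\infty)>\lambda d$. Our results apply to every solution, whether or not these conditions hold.

The cost predicted by the Brownian model is $J_B(x)=\lambda V(x)+\rho$. We write $\hat J(x)$ for the true cost of the same band when it is applied to $Y$. Let
\[
M_x=\begin{cases}M,&\text{if }\lambda=0\text{ or }x\in[\alpha,\beta],\\ M+\lambda\sup|V''|,&\text{otherwise.}\end{cases}
\]
With $m_0=\kappa_3/(3\sigma^2)$, the \emph{calibrated model} is defined by
\begin{equation}\label{cal}
m=\begin{cases}m_0,&\text{if }|\mu m_0|+\lambda m_0^2\le\sigma^2/4,\\0,&\text{otherwise,}\end{cases}
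\qquad \mu_B=\mu+\lambda m,\qquad s^2=\sigma^2-2\mu_Bm .
\end{equation}
Note that $s^2\ge\sigma^2/2$. If $\kappa_3=0$, this is just the Brownian motion with the mean and variance of $Y$.

\begin{theorem}\label{main}
Let $Y$ have a finite fourth moment and $\sigma^2>0$, let $\phi$ satisfy (\ref{phi}), and let $\lambda\ge0$. For every Brownian band of the calibrated model and every $x$, the three numbers $J^*(x)$, $\hat J(x)$ and $J_B(x)$ lie in an interval of length $KM_x\kappa_4/\sigma^2$, where $K=6\cdot10^4$. In particular, if $\lambda=0$ or $x\in[\alpha,\beta]$, then
\[
0\le\hat J(x)-J^*(x)\le K\,\frac{M\kappa_4}{\sigma^2},
\]
whatever the values of $C,D,c,d,\mu$ and $\lambda$.
\end{theorem}

Without drift or discounting, which is the setting of Miller and Orr, the constant is small and no correction is needed.

\begin{theorem}\label{mo}
Suppose in addition that $\lambda=\mu=0$. Then every Brownian band of the calibrated model satisfies
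\[
\hat J-J^*\le\frac52\,\frac{M\kappa_4}{\sigma^2}.
\]
For the uncorrected model $(0,\sigma^2,0)$ the same holds with $6$ in place of $5/2$. Neither constant can be replaced by a number below $1/3$, even if the fixed costs are required to be large.
\end{theorem}

We do not know whether fewer than four moments suffice for a bounded loss. For general $\mu$ and $\lambda$ we make no claim about the uncorrected model when it differs from (\ref{cal}).

The proof of Theorem \ref{main} rests on two statements. For a finite signed measure $k$ write
\[
kf(y)=\int f(y+r)k(dr),\qquad \|k\|=|k|(\R),\qquad N(k)=\int r^2|k|(dr).
\]
We say that $k$ \emph{links} $Y$ to the model $(\mu_B,s^2,m)$ if $N(k)<\infty$, $k(\R)=1$, $\int r\,k(dr)=m$, and
\begin{equation}\label{link}
(\cA-\lambda)f=k(Lf)\qquad\text{for all $f\in C^2(\R)$ with $f',f''$ bounded.}
\end{equation}

\begin{lemma}\label{factor}
Some $k$ with $\|k\|\le12$ and $N(k)\le4\kappa_4/\sigma^2$ links $Y$ to the calibrated model.
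\end{lemma}

\begin{proposition}\label{general}
Suppose that $k$ links $Y$ to a Brownian model, with $\|k\|\le B$ and $N(k)\le\delta^2$. Then every Brownian band of that model satisfies
\[
J_B(x)-67BM_x\delta^2\le J^*(x)\le\hat J(x)\le J_B(x)+(4B^2+968B+19)M_x\delta^2 .
\]
\end{proposition}

The lemma is proved in the Appendix. The proposition and Theorem \ref{mo} are proved in Section \ref{Sec:An}.

\pf{Proof of Theorem \ref{main}} Apply Proposition \ref{general} with $B=12$ and $\delta^2=4\kappa_4/\sigma^2$. The resulting interval has length $52060\,M_x\kappa_4/\sigma^2$.\done

We record two consequences. The first covers piecewise linear costs, and the second the periodic review problem of \cite{Ne}.

\begin{corollary}
(i) In place of (\ref{phi}), let $\phi\ge0$ be convex and coercive with Lipschitz constant $\ell$. Let $r=(\kappa_4/\sigma^2)^{1/2}>0$, and let $\tilde\phi$ be the convolution of $\phi$ with the symmetric triangular density on $[-r,r]$. If $\lambda=0$ or $x\in[\alpha,\beta]$, a calibrated Brownian band for $\tilde\phi$ loses at most $(2K+1)\ell r$ per unit time in the problem with cost $\phi$.

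(ii) Let the cash change between reviews by i.i.d.\ amounts $\eta$ with $0<E\eta^4<\infty$. Let the cost be $E\sum_{n\ge0}p^n(\phi(X_n)+g(\xi_n))$, where $0<p<1$, $\phi$ satisfies (\ref{phi}), and $X_n$ is the level after the $n$th review. Take a calibrated Brownian band for the compound Poisson process with unit rate and jumps $\eta$, with $\lambda=1/p-1$ and opportunity cost $\phi/p$. From any $x\in[\alpha,\beta]$ its cost exceeds the optimum by at most $KME\eta^4/((1-p)E\eta^2)$.
\end{corollary}

\pf{Proof} For (i), note that $0\le\tilde\phi''\le2\ell/r$ and $0\le\tilde\phi-\phi\le\ell r$. For (ii), run a periodic review policy at time $0$ and at the Poisson epochs. Its cost $J$ is $\lambda$ times its periodic review cost. The band is such a policy, and $\lambda p=1-p$.\done

\section{Analysis of the Brownian Band}\label{Sec:An}

In this section $k$ links $Y$ to a Brownian model, and we fix a Brownian band for that model. Let $\theta_-\le0\le\theta_+$ be the roots of $\frac12s^2\theta^2+\mu_B\theta-\lambda$, and put $\gamma=2\mu_B/s^2=-\theta_+-\theta_-$. The assumptions are preserved by the reflection $y\mapsto-y$, so each statement about $b$ has a mirror image at $a$.

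Let $\cD$ be the class of $f\in C^1(\R)$ such that $f'$ is bounded and $f''$ is bounded and continuous except for finitely many jumps. At a jump, a function is given the mean of its one-sided limits. Define
\[
H=LV+\phi_m-\rho,\qquad H_+=H1_{[b,\infty)},\qquad H_-=H1_{(-\infty,a]} .
\]
By (\ref{ode}), $H=H_++H_-$. Put $h_0=H(b+)$ and $h_1=H'(b+)$. Let $\bar H_+(y)$ equal $h_0+h_1(y-b)$ for $y>b$ and $0$ for $y<b$, and define $\bar H_-$ in the same way at $a$.

Write $v=V''$ on $[a,b]$, with one-sided values at the ends. By (\ref{ode}), $v\in C^2[a,b]$ and $Lv=-\phi_m''\le0$. Let $\zeta$ be a point where $v$ is largest.

\begin{lemma}\label{shape}
(i) The set $\{v>0\}$ is an interval $(x_1,x_2)$ with $a<x_1<\alpha\le\beta<x_2<b$. Also $v'(\zeta)=0$ and $\lambda v(\zeta)\le M$.

(ii) $V(y)-V(z)\le g(z-y)$ for all $y,z$, with equality for each transaction $y\to z$ of the band.

(iii) $\lambda[V(x+z)-V(x)-V'(x)z]\ge-\frac12(M_x-M)z^2$ for all $x,z$.

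(iv) $v'(b)\le\theta_+v(b)$ and $h_0,h_1\ge0$. The function $H_+$ is nonnegative and nondecreasing, and $0\le H_+(y)-\bar H_+(y)\le\frac12M((y-b)^+)^2$.
\end{lemma}

\pf{Proof} The function $V'+c$ vanishes at $a$ and $\alpha$ and has integral $-C$ between them. Hence $v$ takes a negative value and later a positive value in $(a,\alpha)$. Likewise it takes a positive value and later a negative value in $(\beta,b)$. By the strong maximum principle, on no subinterval can $v$ have a nonpositive interior minimum unless it is constant there. So $\{v>0\}$ is an interval as stated. It contains $\zeta$, whence $v'(\zeta)=0$ and $\lambda v(\zeta)=\frac12s^2v''(\zeta)+\phi_m''(\zeta)\le M$.

By (i) and (\ref{paste}), $V'\le-c$ on $(-\infty,\alpha]$, $V'$ increases from $-c$ to $d$ on $[\alpha,\beta]$, and $V'\ge d$ on $[\beta,\infty)$. With (\ref{match}) this gives $\int(V'+c)^-=C$ and $\int(V'-d)^+=D$, and (ii) follows. It also shows that $V$ lies above its tangent at any $x\in[\alpha,\beta]$. For other $x$, (iii) is Taylor's theorem.

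Let $q=v'-\theta_+v$. Then $\frac12s^2(q'-\theta_-q)=Lv\le0$ and $q(\zeta)\le0$, so $q(b)\le0$. Evaluating (\ref{ode}) and its derivative at $b$ gives
\begin{equation}\label{h01}
h_0=-\tfrac12s^2v(b),\qquad h_1=-\tfrac12s^2v'(b)-\mu_Bv(b)=\tfrac12s^2\big(\theta_-v(b)-q(b)\big).
\end{equation}
Both are nonnegative, since $v(b)\le0$. The rest of (iv) holds because $H''=\phi_m''$ on $(b,\infty)$.\done

For any policy and any $f\in C^2(\R)$ with $f',f''$ bounded, It\^o's formula gives
\begin{align}
e^{-\lambda t}f(X_t)=f(x)&+\int_0^te^{-\lambda r}(\cA-\lambda)f(X_r)dr\nonumber\\
&+\sum_{\tau_n\le t}e^{-\lambda\tau_n}\big[f(X_{\tau_n})-f(X_{\tau_n}-\xi_n)\big]+{\cal M}_t .\label{ito}
\end{align}
Here ${\cal M}$ is a square integrable martingale, because $f'$ is bounded and $\sigma^2<\infty$.

Now let $Y$ be controlled by the band. For $\lambda>0$ define
\[
\pi(\cdot)=\lambda E_x\int_0^\infty e^{-\lambda t}1_{\{X_t\in\cdot\}}dt,\qquad
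Q(\cdot)=\lambda E_x\sum_ne^{-\lambda\tau_n}1_{\{(X_{\tau_n}-\xi_n,\,X_{\tau_n})\in\cdot\}} .
\]
For $\lambda=0$ use the corresponding long-run averages. These exist by the renewal reward theorem. Indeed, the levels after transactions form a Markov chain on $\{\alpha,\beta\}$, the times between transactions are positive with finite mean, and the transaction sizes have finite mean. In both cases $\pi$ is a probability measure on the open interval $(a,b)$, $Q$ is finite with a finite first moment, and
\[
\hat J(x)=\pi(\phi)+G,\qquad G=\int g(z-y)Q(dy,dz).
\]
From (\ref{ito}) and (\ref{link}) we get the balance equation
\begin{equation}\label{bal}
\pi(kLf)+\int\big[f(z)-f(y)\big]Q(dy,dz)+\lambda f(x)=0 .
\end{equation}
It extends to all $f\in\cD$ by convolution with a symmetric mollifier and dominated convergence. Taking $f=V$ and using Lemma \ref{shape}(ii), we find
\begin{equation}\label{exact}
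\Lambda:=\hat J(x)-J_B(x)=\pi(kH)+\pi(\phi-k\phi_m).
\end{equation}

The task is to bound $\pi(kH)$ although $h_0$ and $h_1$ may be very large. The next lemma gives the lower bound on $J^*$. It also bounds translates of $H$ in terms of $\Lambda$ itself.

\begin{lemma}\label{lower}
Let $j$ be a symmetric probability measure such that $k_1=k*j$ is nonnegative. Suppose that $j$ and $k_1$ have variance at most $\delta_1^2$. Then $J^*(x)\ge J_B(x)-\frac12M_x\delta_1^2$, and for every $z$,
\begin{equation}\label{shift}
\pi\big(k_1H(\cdot+z)\big)+\pi\big(k_1H(\cdot-z)\big)\le2\Lambda+M_x(z^2+\delta_1^2).
\end{equation}
\end{lemma}

\pf{Proof} Since $k_1$ is a probability measure with mean $m$, we have $k_1\phi_m\le\phi+\frac12M\delta_1^2$. Hence
\begin{equation}\label{sub}
k_1LV+\phi\ge k_1H+\rho-\tfrac12M\delta_1^2 .
\end{equation}
By Lemma \ref{shape}(iii),
\begin{equation}\label{tan}
\lambda\,jV(x+z)\ge\lambda V(x)+\lambda V'(x)z-\tfrac12(M_x-M)(z^2+\delta_1^2).
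\end{equation}

For the first claim we may assume that $j$ has a smooth density, since mollifying raises $\delta_1$ arbitrarily little. Then $f=jV$ is $C^2$ with $f',f''$ bounded, $f(y)-f(z)\le g(z-y)$, and $(\cA-\lambda)f=k_1LV$. Take any policy of finite cost. As $\phi$ grows at least linearly, there are times $t_n\to\infty$ along which $e^{-\lambda t_n}E_x|X_{t_n}|\to0$ if $\lambda>0$, or $E_x|X_{t_n}|/t_n\to0$ if $\lambda=0$. Insert (\ref{sub}) and $H\ge0$ in (\ref{ito}), take expectations at $t_n$ and pass to the limit. This gives $J\ge\lambda f(x)+\rho-\frac12M\delta_1^2$. Now use (\ref{tan}) with $z=0$.

For the second claim, (\ref{bal}) and Lemma \ref{shape}(ii) give $\pi(kLV(\cdot+z))\le G-\lambda V(x+z)$ for every $z$. Average this over $j$ and use (\ref{sub}) to get
\[
\pi\big(k_1H(\cdot+z)\big)\le\pi\big(\phi(\cdot+z)\big)+G-\rho-\lambda\,jV(x+z)+\tfrac12M\delta_1^2 .
\]
Add the same inequality for $-z$. Then (\ref{tan}) and $\phi(y+z)+\phi(y-z)\le2\phi(y)+Mz^2$ yield (\ref{shift}).\done

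The next two lemmas deal with the edge of the band. Write
\[
\Delta_tf(y)=f(y)-2f(y-t)+f(y-2t).
\]

\begin{lemma}\label{ext}
For each $t>0$ there are a constant $c_t\in(0,t^2]$, equal to $t^2$ if $\theta_+=0$, and a function $w\le0$ on $[b,\infty)$ with the following property. Let $u\in\cD$ agree with $v$ on a left neighborhood of $b$. Put $U=c_tu$ on $(-\infty,b]$ and $U=w$ on $[b,\infty)$. Then $U\in\cD$ and, away from the jumps,
\[
LU=c_t1_{(-\infty,b)}Lu+\Delta_t\bar H_+ .
\]
\end{lemma}

\pf{Proof} Let $f$ solve $Lf=0$ with $f(0)=-v(b)$ and $f'(0)=-v'(b)$, and put $f_+=f1_{(0,\infty)}$. By Lemma \ref{shape}, $f(0)\ge0$ and
\begin{equation}\label{fmono}
f'(r)-\theta_+f(r)=\big(\theta_+v(b)-v'(b)\big)e^{\theta_-r}\ge0 .
\end{equation}
So $e^{-\theta_+r}f_+(r)$ is nonnegative and nondecreasing. By (\ref{h01}), $Lf_+=h_0\delta_0'+h_1\delta_0$ as a distribution, where $\delta_0$ is the unit mass at $0$.

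Let $\omega(r)=(t-|r-t|)^+$ and $c_t=\int\omega(r)e^{-\theta_+r}dr$. For $y\ge b$ define
\[
w(y)=\int\omega(r)\big[f_+(y-b-r)-e^{-\theta_+r}f(y-b)\big]dr .
\]
The bracket is nonpositive by the monotonicity just noted. For $y>b+2t$ it is a multiple of $e^{\theta_-y}$, by (\ref{fmono}), so $w'$ and $w''$ are bounded.

Continue $u$ to the right of $b$ by $-f(y-b)$. This continuation is $C^1$ and is annihilated by $L$ on $(b,\infty)$. With it, $U=c_tu+(\omega*f_+)(\cdot-b)$ on all of $\R$. The function $\omega*f_+$ is $C^1$ with second derivative $\Delta_tf_+$, so $U\in\cD$. Finally, $L(\omega*f_+)=h_0\omega'+h_1\omega=\Delta_t\bar H_+(b+\cdot)$.\done

\begin{lemma}\label{edge}
If $x\in(a,b)$ and $t>0$, then $\pi(k\Delta_t\bar H_+)\le6\|k\|M_xt^2$.
\end{lemma}

\pf{Proof} We modify $v$ on the left so that deposits contribute nothing to (\ref{bal}). Put $l=\alpha-a$ and $\chi_0=v(\zeta)-v(\alpha\vee\zeta)\ge0$. We claim that
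\begin{equation}\label{chi}
s^2\chi_0\le Ml^2,\qquad |\mu_B|\chi_0\le Ml,\qquad \lambda\chi_0\le M .
\end{equation}
Only the case $\zeta<\alpha$ needs proof, and the last bound follows from Lemma \ref{shape}(i). On $[x_1,x_2]$ we have $\frac12s^2(v''+\gamma v')=\lambda v-\phi_m''\ge-M$, and $v'(\zeta)=0$. If $\mu_B\ge0$, then for $\zeta\le y\le\alpha$,
\[
-v'(y)\le\frac{2M}{s^2}\int_\zeta^ye^{-\gamma(y-r)}dr\le M\min\Big\{\frac{2|y-\zeta|}{s^2},\frac1{|\mu_B|}\Big\}.
\]
Integrating over $[\zeta,\alpha]$ proves (\ref{chi}). If $\mu_B<0$, the same minimum bounds $v'(y)$ for $x_1\le y\le\zeta$. We then integrate over $[x_1,\zeta]$ and use $\chi_0\le v(\zeta)=v(\zeta)-v(x_1)$.

Let $\chi$ be a nonincreasing, piecewise quadratic $C^1$ function that equals $\chi_0$ on $(-\infty,a]$ and $0$ on $[\alpha,\infty)$, with $|\chi'|\le2\chi_0/l$ and $|\chi''|\le4\chi_0/l^2$. By (\ref{chi}), $|L\chi|\le5M$. For $y\le b$ set
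\[
u(y)=v(y\vee\zeta)-\chi(y).
\]
By Lemma \ref{shape}(i), $u$ is $C^1$ and $|Lu|\le6M$. Moreover $u=u(\alpha)$ on $(-\infty,a]$, $u\ge0$ on $[\alpha,\beta]$, and $u\ge-\sup|V''|$ on $(a,b)$.

Take $U$ from Lemma \ref{ext}. A deposit leaves $U$ unchanged. A withdrawal moves from a point where $U\le0$ to $\beta$, where $U\ge0$. So (\ref{bal}) gives
\[
\pi(kLU)\le-\lambda U(x)\le(M_x-M)t^2 .
\]
Since $|LU-\Delta_t\bar H_+|\le6Mt^2$ and $\|k\|\ge1$, the lemma follows.\done

\pf{Proof of Proposition \ref{general}} We may assume $\delta>0$. Lemma \ref{smooth} in the Appendix gives a symmetric probability measure $j$ with $k_1=k*j\ge0$ and $N(j),N(k_1)\le\delta_1^2:=134B\delta^2$. The lower bound is now Lemma \ref{lower}.

For the upper bound we may assume $x\in(a,b)$, since an initial transaction adds the same amount to $\hat J$ and to $J_B$. We may also assume $\Lambda\ge0$. Put
\[
F(z)=\pi\big(H_+(\cdot+z)\big)+\pi\big(H_-(\cdot-z)\big).
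\]
This function is nondecreasing. It vanishes for $z\le0$, because $\pi$ lives on $(a,b)$. By Chebyshev's inequality $k_1[-2\delta_1,2\delta_1]\ge3/4$. Apply (\ref{shift}) at $z+2\delta_1$ and use the monotonicity of $H_\pm$. This gives
\begin{equation}\label{F}
F(z)\le\tfrac43\big[2\Lambda+M_x\big((z+2\delta_1)^2+\delta_1^2\big)\big]\le3\Lambda+3M_xz^2+12M_x\delta_1^2 .
\end{equation}

Write $\bar H_+=\Delta_t\bar H_++2\bar H_+(\cdot-t)-\bar H_+(\cdot-2t)$. By Lemma \ref{edge} and $0\le\bar H_+\le H_+$,
\[
\pi(k\bar H_+)\le6BM_xt^2+3\int_{r>t}F(r)\,|k|(dr).
\]
The mirror inequality holds for $\bar H_-$. Choose $t^2=18\delta^2$, so that $|k|\{|r|>t\}\le1/18$. With (\ref{F}) we obtain
\[
\pi(k\bar H_+)+\pi(k\bar H_-)\le\tfrac12\Lambda+M_x\big(216B\delta^2+9\delta^2+2\delta_1^2\big).
\]
By Lemma \ref{shape}(iv), $|k(H-\bar H_+-\bar H_-)|\le\frac12M\delta^2$ on $(a,b)$. Since $m^2\le B\delta^2$, Taylor's theorem gives
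\[
|\phi-k\phi_m|\le\tfrac12M\int(r-m)^2|k|(dr)\le2B^2M\delta^2 .
\]
Substituting in (\ref{exact}), we get $\Lambda\le\frac12\Lambda+(2B^2+484B+\frac{19}2)M_x\delta^2$. As $\Lambda$ is finite, this is the upper bound.\done

\pf{Proof of Theorem \ref{mo}} Here $\theta_\pm=0$, and the linking measure is the probability measure $k=k_0$ of (\ref{k0}). It is unimodal about $0$, with second moment $\varepsilon^2=\kappa_4/(6\sigma^2)$. Put $\Gamma=\pi(kH)\ge0$. By (\ref{exact}) and Jensen's inequality, $\Lambda\le\Gamma$. Lemma \ref{lower} with $j=\delta_0$ therefore gives
\begin{equation}\label{mo1}
\hat J-J^*\le\Gamma+\tfrac12M\varepsilon^2,\qquad \pi\big(kH(\cdot+z)\big)\le2\Gamma+M(z^2+\varepsilon^2).
\end{equation}
If $\varepsilon=0$ then $\Gamma=0$, so assume $\varepsilon>0$.

Let $U=t^2v$ on $[a,b]$, and continue it beyond both edges by Lemma \ref{ext} and its mirror image. Then $U\le0$ outside $(a,b)$ and $U\ge0$ at $\alpha$ and $\beta$, so $\pi(kLU)\le0$ by (\ref{bal}). Also
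\[
LU=-t^2\phi_m''1_{(a,b)}+\Delta_t\bar H_++\Delta_{-t}\bar H_-\ \ge\ \Delta_tH_++\Delta_{-t}H_--Mt^2,
\]
because $\Delta_t(H_+-\bar H_+)\le Mt^21_{(b,\infty)}$, and similarly at $a$. Since $H_\pm\ge0$, it follows that
\[
\Gamma\le2\Psi+Mt^2,\qquad \Psi=\pi\big(kH_+(\cdot-t)\big)+\pi\big(kH_-(\cdot+t)\big).
\]

Let $X,S,S'$ be independent with laws $\pi,k,k$, and put $p=P(|S|>t)$. The variable $H_+(X+S-t)+H_-(X+S+t)$ has mean $\Psi$ and vanishes unless $|S|>t$. On $\{|S'|\le t\}$ it is at most $H(X+S'+S)$. By (\ref{mo1}),
\[
(1-p)\Psi\le E\big[H(X+S'+S);\,|S|>t\big]\le p(2\Gamma+M\varepsilon^2)+M\varepsilon^2 .
\]
Take $t=3\varepsilon$. Gauss's inequality for unimodal laws gives $p\le4\varepsilon^2/(9t^2)=4/81$. Thus $77\Psi\le8\Gamma+85M\varepsilon^2$, and so $61\Gamma\le863M\varepsilon^2$. By (\ref{mo1}), $\hat J-J^*\le15M\varepsilon^2$, which is the first claim.

A band for the uncorrected model is a calibrated band translated by $-m$. Translating the band and the initial level by $z$ gives the cost $\hat J_z=\pi(\phi(\cdot+z))+G$. Since $J^*$ does not depend on the initial level, $\hat J_m\ge J^*$. Also $\hat J_m+\hat J_{-m}\le2\hat J+Mm^2$ and $m^2\le\varepsilon^2$. Hence $\hat J_{-m}-J^*\le31M\varepsilon^2\le6M\kappa_4/\sigma^2$.

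For the last claim, let $Y$ jump by $+1$ and by $-1$ at rate $1/2$ each, so that $\sigma^2=\kappa_4=1$ and $\kappa_3=0$. Take $\phi(y)=y^2$, $c=d=0$ and $C=D=b^4/6$. Then $(-b,0,0,b)$ is a Brownian band, with $\rho=b^2/3$ and $V(y)=\rho y^2-y^4/6$ on $[-b,b]$. For an integer $n\ge1$, returning to $0$ from $\pm n$ gives cycles of mean length $n^2$ and a triangular stationary law of variance $(n^2-1)/6$. Its cost is $b^4/(6n^2)+(n^2-1)/6$. If $n<b<n+1$, the Brownian band acts at $\pm(n+1)$. As $b\downarrow n$, its excess cost over acting at $\pm n$ tends to $(2n+1)^2/(6(n+1)^2)$. As $n\to\infty$ this tends to $2/3=\frac13M\kappa_4/\sigma^2$.\done

\section{An Example}\label{Sec:Ex}

We return to the example in Section 5 of \cite{LR}. There $Y$ is a driftless Brownian motion of variance $\sigma_0^2>0$ plus upward jumps that arrive at unit rate and are exponential with mean $1/\vartheta$. The opportunity cost is $\phi(y)=(y-y_0)^2$, and $\lambda>0$. A Brownian model fitted to this process gives a small constant.

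The function $\frac12\sigma_0^2z^2+z/(\vartheta-z)-\lambda$ has three zeros $z_1<0<z_2<\vartheta<z_3$. It factors as
\[
\tfrac12s^2(z-z_1)(z-z_2)\Big[\frac{\vartheta}{z_3}+\Big(1-\frac{\vartheta}{z_3}\Big)\frac{\vartheta}{\vartheta-z}\Big],\qquad s^2=\frac{\sigma_0^2z_3}{\vartheta}.
\]
The bracket is the transform of a probability measure $k$, a mixture of $\delta_0$ and the jump distribution. By (\ref{symbol}) in the Appendix, $k$ links $Y$ to the model with this $s^2$ and with
\[
\mu_B=-\tfrac12s^2(z_1+z_2),\qquad m=1/\vartheta-1/z_3 .
\]
The variance of $k$ is $\varsigma^2=1/\vartheta^2-1/z_3^2$.

\begin{theorem}
For all $C,D,c,d$, every Brownian band of this model and every $x\in[\alpha,\beta]$,
\[
J_B(x)-\varsigma^2\le J^*(x)\le\hat J(x)\le J_B(x)-\varsigma^2+2/\vartheta^2 .
\]
\end{theorem}

Thus the loss per unit time is at most twice the square of the mean jump.

\pf{Proof} The lower bound is Lemma \ref{lower} with $j=\delta_0$ and $M=2$. Since $k\phi_m=\phi+\varsigma^2$, by (\ref{exact}) it remains to show that $\pi(kH)\le2/\vartheta^2$. The measure $\pi*k$ lives on $(a,\infty)$ and has no atom at $b$. On $(b,\infty)$ it has density $p\vartheta e^{-\vartheta(y-b)}$ for some $p\in[0,1]$. With $h=h_0+h_1/\vartheta$ we get
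\[
\pi(kH)=ph+2p/\vartheta^2,\qquad \pi(k\Delta_t\bar H_+)=ph(1-e^{-\vartheta t})^2 .
\]
Apply Lemma \ref{ext} to any $u\in\cD$ that equals $v$ on $[a,b]$. There are no downward jumps, so every deposit starts exactly at $a$, and $U(a)\le0\le U(\alpha)$. Withdrawals do not decrease $U$ either, and $U(x)\ge0$. Hence $\pi(kLU)\le0$ by (\ref{bal}), which gives $ph(1-e^{-\vartheta t})^2\le2t^2(1-p)$. Letting $t\downarrow0$ yields $ph\le2(1-p)/\vartheta^2$, as required.\done

\appendix
\section{Appendix}

We prove here the two facts about signed measures that were used above. For imaginary $z$ write $\tilde k(z)=\int e^{zr}k(dr)$ and $L(z)=\frac12s^2z^2+\mu_Bz-\lambda$, and define $\psi$ by $E_0e^{zY_t}=e^{t\psi(z)}$. If $N(k)<\infty$, then (\ref{link}) follows from
\begin{equation}\label{symbol}
\psi(z)-\lambda=\tilde k(z)L(z).
\end{equation}
Indeed, Fourier inversion gives (\ref{link}) for smooth $f$ with compact support. Cutting off, mollifying and dominated convergence give the general case.

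\pf{Proof of Lemma \ref{factor}} Define
\begin{equation}\label{k0}
k_0(dr)=\frac{\sigma_0^2}{\sigma^2}\delta_0(dr)+\frac2{\sigma^2}\Big[1_{\{r>0\}}\int(y-r)^+\nu(dy)+1_{\{r<0\}}\int(r-y)^+\nu(dy)\Big]dr .
\end{equation}
This is a probability measure, unimodal about $0$, with mean $m_0$ and second moment $\varepsilon^2=\kappa_4/(6\sigma^2)$. In particular $m_0^2\le\varepsilon^2$. Taylor's formula gives $\psi(z)=\mu z+\frac12\sigma^2z^2\tilde k_0(z)$. If $\lambda=\mu=0$ we take $k=k_0$.

Otherwise $\Theta=\theta_+-\theta_-$ is positive, and $\Theta^2=\gamma^2+8\lambda/s^2$. For $\theta\ne0$ let $e_\theta$ be the law of a standard exponential variable divided by $\theta$. Let $e=\sum(|\theta|/\Theta)e_\theta$, the sum being over the nonzero roots $\theta_\pm$. This is a probability measure, and partial fractions give
\[
\tilde e\,L=\mu_Bz-\lambda,\qquad (1-\tilde e)L=\tfrac12s^2z^2 .
\]
From $\mu_B=\mu+\lambda m$ and $\sigma^2-s^2=2\mu_Bm$ we compute
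\[
\psi-\lambda-\tilde k_0L=(\tilde k_0-1-mz)(\lambda-\mu_Bz)+\mu_Bmz^2(\tilde k_0-1).
\]
Let $P=(k_0-\delta_0)*e$. Let $e'=\sum(|\theta|/\Theta)\,\theta(e_\theta-\delta_0)$, whose transform is $z\tilde e(z)$. Then (\ref{symbol}) holds with
\[
k=k_0-(P-me')+\gamma m(k_0-\delta_0-P).
\]
Both $P$ and $e'$ have mass zero, and their first moments are $m_0$ and $1$. So $k$ has mass $1$ and mean $m$.

Clearly $\|P\|\le2$, $\|e'\|\le2\Theta$ and $N(e')\le4/\Theta$. We claim that for all $y$, with $\delta_y$ the unit mass at $y$,
\[
N\big(\delta_y*e_\theta-e_\theta-\theta y(e_\theta-\delta_0)\big)\le9y^2 .
\]
By scaling we may take $\theta=1$. If $|y|\ge1$, the triangle inequality gives the bound $y^2+4|y|+4\le9y^2$. If $|y|<1$, the measure has total variation at most $4$ and vanishes on $r<-|y|$. On $r>|y|$ its density is $e^{-r}(e^y-1-y)\in[0,y^2e^{-r}]$. This gives the bound $4y^2+2y^2$, and the claim follows. Integrating over $k_0(dy)$ and mixing over the roots, we obtain
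\[
N(P-m_0e')\le9\varepsilon^2,\qquad N(P)\le9\varepsilon^2+4|m_0|/\Theta .
\]

In the first case of (\ref{cal}) we have $m=m_0$, $|\gamma m|\le1$ and $\Theta^2m^2\le5$. Hence $\|k\|\le1+2+2\sqrt5+4\le12$. Since $|\gamma|\le\Theta$,
\[
N(k)\le10\varepsilon^2+|\gamma m|\big(10\varepsilon^2+4|m|/\Theta\big)\le24\varepsilon^2 .
\]
In the second case $k=k_0-P$, so $\|k\|\le3$. The numbers $p_1=|\mu m_0|/\sigma^2$ and $p_2=\lambda m_0^2/\sigma^2$ have sum greater than $1/4$. Therefore $\Theta^2m_0^2=4p_1^2+8p_2\ge1/4$, and $N(k)\le10\varepsilon^2+8m_0^2\le18\varepsilon^2$. As $24\varepsilon^2=4\kappa_4/\sigma^2$, the proof is complete.\done

\begin{lemma}\label{smooth}
Let $k$ be a signed measure with $k(\R)=1$, $\|k\|\le B$ and $N(k)\le\delta^2$, where $\delta>0$. There is a symmetric probability measure $j$ such that $k*j\ge0$ and $N(j),N(k*j)\le134B\delta^2$.
\end{lemma}

\pf{Proof} Put $R=8\sqrt B\,\delta$ and $j_0(y)=e^{-|y|/R}/(2R)$. Split $k=k'+k''$ into its parts on $|r|\le R$ and on $|r|>R$. Since $B\ge1$, we have $\|k''\|\le1/64$. Also $\int|r|\,|k|(dr)\le\sqrt B\,\delta$. For $|r|\le R$ we have $|j_0(y-r)-j_0(y)|\le2|r|j_0(y)/R$. Therefore
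\[
k'*j_0\ge\big(1-\tfrac1{64}-\tfrac14\big)j_0\ge\tfrac12j_0 .
\]
Let $n$ be twice the sum of $|k''|$ and its reflection. Then $\|n\|\le1/16$ and $N(n)\le4\delta^2$. Define the symmetric probability density
\[
j=(1-\|n\|)\sum_{i\ge0}n^{*i}*j_0 .
\]
Then $k*j\ge\frac12j-|k''|*j\ge\frac12(j-n*j)\ge0$. Finally,
\[
N(j)=2R^2+\frac{N(n)}{1-\|n\|}\le133B\delta^2,\qquad N(k*j)=N(j)+\int r^2k(dr)\le134B\delta^2 .
\]
\done

\end{document}
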